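# Sampled-Maturity Basestock Policies for Natural Gas Storage: Near-Optimal Information Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Lai, Margot, and Secomandi reduce the natural gas storage problem to a model with two prices, and prove that its optimal policy has two basestock targets that are monotone in these prices. Their theorem does not say how this policy performs in the exact model. We strengthen it for forward curves driven by multiplicative shocks that are independent over time and arbitrarily dependent across maturities, as in the multidimensional Black model. We first show that the exact targets are monotone in every futures price, even with concave monotone ratchets. For constant capacities of at most $C$ per stage and prices bounded by $P$, we then construct an approximate dynamic program that tracks at most $k$ randomly sampled unexpired contracts. Its policy has the same monotone basestock structure and loses $O(CP(\log k)^{3/2}/\sqrt{k})$ per stage in the exact model, whatever the horizon and the storage space. For lognormal prices with bounded means and log-variances the rate is $k^{-1/2+o(1)}$. Finally, when filling the facility takes an even number $K\ge32$ of stages, we determine up to a logarithmic factor the best worst-case loss per stage of policies that track $k$ contracts, each until its expiry: it is $CP\min\{K/k,1/\sqrt{k}\}$. Tracking the $k$ nearest maturities achieves only the order $CP\min\{1,K/k\}$.

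## 1. Introduction

A merchant who leases natural gas storage decides in each period how much gas to buy or sell, subject to limits on space and flow. The best decision depends on the whole forward curve, so the dynamic program that values the lease has one price variable per maturity. Lai, Margot, and Secomandi [9], henceforth LMS, respond with *information reduction*: their approximate dynamic programming (ADP) model keeps only the spot price and the prompt futures price. Their Theorem 1 shows that this model has a concave and supermodular value function and two basestock targets, which fall with the spot price and rise with the prompt futures price.

That theorem describes the reduced model, and the quality of its policy in the exact model is assessed numerically. LMS mention that more prices could be kept. This raises the question of which prices, and how many, a basestock policy needs in order to be provably near optimal.

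We assume that the forward curve moves by multiplicative shocks that are independent over time, and obtain three results.

Theorem 1 extends the structure from two prices to the whole curve. The exact targets are monotone in every futures price, for any correlations and with concave monotone inventory-dependent capacities (ratchets).

Theorem 2, our main result, adds a performance guarantee for constant capacities. Our sampled ADP (SADP) model trades only on $k$ random future dates, dense nearby and sparse far ahead, with capacities scaled up to compensate. Its policy has the monotone basestock structure of the LMS policy. For bounded prices, its loss per unit of flow capacity vanishes as $k$ grows, uniformly in the horizon, the storage space, and the distribution of the shocks. Unbounded prices add an explicit tail term.

Theorem 3 shows that this rate cannot be improved, apart from a logarithmic factor, by policies that track $k$ contracts until expiry. It also shows that keeping the nearest maturities is inferior. To guarantee a loss of $\varepsilon$ per unit of flow capacity and price, that choice needs order $K/\varepsilon$ prices, where $K$ is the ratio of space to flow capacity. Sampling needs $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ prices for every $K$. Table 1 summarizes these rates.

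**Table 1: Best Worst-Case Loss per Stage, Up to Constants, in Units of Flow Capacity Times Price Bound (Lower Bounds for Even $K\ge32$).**

| Futures tracked | Lower bound | Upper bound |
|---|---|---|
| The $k$ nearest (LMS: $k=1$) | $\min\{1,K/k\}$ | $\min\{1,K/k\}$ |
| Any $k$, each until expiry | $\min\{K/k,\ k^{-1/2}\}$ | $\min\{K/k,\ k^{-1/2}(\log k)^{3/2}\}$ |

Basestock optimality itself is known. Secomandi [11] establishes it for a spot price model, with conditions for monotonicity in the spot price. Bäuerle and Riess [2] extend it to the ratchets that we allow, and it is a known property of the exact forward curve model (see [12]). Part (a) of our Theorem 1 is therefore not new, and its other parts adapt the induction of [9, 11].

Nadarajah et al. [10] derive information-reduced storage models from approximate linear programs. Secomandi [12] gives theoretical support to reoptimization heuristics, which read the entire curve. Anunrojwong et al. [1] bound the regret of storage trading against hindsight when prices are independent and identically distributed, a setting in which futures carry no information. Cetin et al. [6] and Zhang and Jaillet [13] use stochastic gradient methods to control the computational effort of multistage problems with general correlations. In contrast, we restrict the prices that a policy observes and preserve the basestock form. We know of no earlier counterpart of Theorems 2 and 3.

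We borrow several general ideas. Devanur and Hayes [7] compute shadow prices from a rescaled random sample in online allocation. Covering a time interval by logarithmically many dyadic summaries goes back to Bentley and Saxe [3] and is used by Dwork et al. [8]. Our inventory buffer is a form of Moreau smoothing, and exchanging two paths where they cross is a standard coupling device.

We state the problem in §2 and establish the structure in §3. We develop the SADP model in §4, prove the lower bounds in §5, and conclude in §6.

## 2. Storage Problem and Exact Model

This section sets up the exact model of LMS and defines the policies that we compare.

The stages are $i=0,\dots,N-1$. The futures price at stage $i$ for maturity $j\ge i$ is $F_{i,j}$, and $s_i:=F_{i,i}$ is the spot price. The initial curve and inventory are given. We write $\mathbb E_i$ for risk-neutral expectation given the prices up to stage $i$.

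**Assumption 1 (Price shocks).** For $j>i$, $F_{i+1,j}=F_{i,j}\,\xi_{i+1,j}$. The vectors $\xi_1,\xi_2,\dots$ are independent, and their components are nonnegative with mean one.

The multidimensional Black [4] model satisfies this assumption for every correlation matrix.

Inventory lies in $[0,\bar x]$. At most $C^I$ units can be injected and $C^W$ units withdrawn per stage, with $C^I,C^W\in(0,\bar x]$. We let $C:=\max\{C^I,C^W\}$ and $K:=\bar x/C$. The discounted buying and selling prices are
$$p_i:=\delta^i(\alpha^Is_i+c^I),\qquad q_i:=\delta^i(\alpha^Ws_i-c^W),$$
with $0<\delta\le1$, $0<\alpha^W\le1\le\alpha^I$, and $c^I,c^W\ge0$. A net sale $a$ earns $r_i(a):=q_ia^+-p_ia^-$, which is concave and positively homogeneous in $a$.

From inventory $x$ one can reach the interval between $\ell(x):=(x-C^W)^+$ and $u(x):=\min\{x+C^I,\bar x\}$. Suppressing the price arguments, the exact model is
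$$V_N:=0,\qquad W_i(y):=\mathbb E_iV_{i+1}(y),\qquad V_i(x):=\max_{\ell(x)\le y\le u(x)}\{r_i(x-y)+W_i(y)\}.\tag{1}$$
The *loss* of a policy is $V_0(x_0)$ minus its expected profit. A *basestock policy* with targets $\underline b_i\le\overline b_i$ chooses
$$x_{i+1}=\operatorname{med}\{\ell(x_i),\ \operatorname{med}\{\underline b_i,x_i,\overline b_i\},\ u(x_i)\},\tag{2}$$
where med denotes the median.

A *$k$-price policy* knows the initial curve and sees every spot price. It may also put futures contracts on a watch list, adaptively or at random, and observe their prices. A contract stays on the list until it expires, and the list never holds more than $k$ unexpired contracts. The policy may remember everything it has seen. A *nearest-$k$ policy* watches only maturities $i+1,\dots,i+k$ at stage $i$. The ADP policy of LMS is a nearest-1 policy.

## 3. Basestock Structure

This section proves one structural result that covers the exact model, the LMS model, and the models of §4. We denote by $v_i$ and $w_i$ the right derivatives of $V_i$ and $W_i$ in inventory, and by len the length of a set of inventory levels.

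**Theorem 1 (Optimal policy).** *Consider recursion (1) on an inventory interval $[0,X]$ under the following conditions.*

1. *The price state is $(s_i,\mathbf f_i)$. The law of the next state given the past depends only on the vector $\mathbf f_i$, and stochastically increases in it.*
2. *The prices $q_i\le p_i$ are nondecreasing functions of $s_i$, and are integrable from every earlier state.*
3. *The capacities are nonnegative, continuous, and concave functions of inventory that may vary by stage. The injection capacity is nonincreasing and the withdrawal capacity is nondecreasing.*

*Then (a) $V_i$ is concave in inventory, and policy (2) is optimal with*
$$\underline b_i=\operatorname{len}\{y\in[0,X):w_i(y)>p_i\},\qquad\overline b_i=\operatorname{len}\{y\in[0,X):w_i(y)\ge q_i\};$$
*(b) $V_i$ has increasing differences in inventory and the price state; (c) both targets weakly decrease in $s_i$; and (d) they weakly increase in every component of $\mathbf f_i$.*

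*Under Assumption 1 this applies to the exact model with $\mathbf f_i=(F_{i,j})_{j>i}$.*

**Proof.** The function $u$ is concave and is maximal at $X$, so it is nondecreasing. Likewise $\ell$ is convex and nondecreasing. By condition 3, their right derivatives $u'$ and $\ell'$ lie in $[0,1]$.

We use backward induction. Suppose that $V_{i+1}$ is concave, and that $v_{i+1}$ is nondecreasing in the price state and has an integrable bound. Then $W_i$ is concave, and $w_i=\mathbb E_iv_{i+1}$ does not depend on $s_i$ and is nondecreasing in $\mathbf f_i$. We drop the stage index.

The maximization in (1) has a jointly concave objective and a convex feasible set, so $V$ is concave. Relative to $y=x$, a choice $y>x$ gains $\int_x^y(w-p)$ and a choice $y<x$ gains $\int_y^x(q-w)$. As $w$ is nonincreasing and $q\le p$, at most one direction is profitable. This proves (a), and (c) and (d) follow from the formulas for the targets. It also gives
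$$V(x)=W(x)+\int_x^{u(x)}(w-p)^++\int_{\ell(x)}^x(q-w)^+.$$
Differentiating from the right,
$$v(x)=\operatorname{med}\{q,w(x),p\}+u'(x)\big(w(u(x))-p\big)^+-\ell'(x)\big(q-w(\ell(x))\big)^+,\tag{3}$$
where the middle term is zero if $u(x)=X$.

The right side of (3) is nondecreasing in the values of $w$. Its derivative in $p$ is $1\{w(x)>p\}-u'(x)1\{w(u(x))>p\}\ge0$. Its derivative in $q$ is $1\{w(x)<q\}-\ell'(x)1\{w(\ell(x))<q\}\ge0$. Hence $v$ is nondecreasing in the price state, which is (b). The same monotonicity places $v$ between $\min\{q,\inf w\}$ and $\max\{p,\sup w\}$. This supplies the integrable bound and completes the induction. $\square$

The last bound also shows that if all $p_i$ and $q_i$ lie in $[0,P]$, then so do all $v_i$ and $w_i$.

**Remark 1 (The LMS model).** Take $\mathbf f_i=F_{i,i+1}$. Theorem 1 yields all four parts of the LMS theorem if $s_{i+1}$ stochastically increases in $F_{i,i+1}$ and $F_{i,i+1}$ stochastically increases in $s_i$. The working paper version of [9], which is the one we examined, assumes only the first condition. This is not enough for its part (b).

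To see why, take the Black model with $N=3$, $\delta=1$, $C^I=C^W=\bar x$, and maturities 1 and 2 negatively correlated. The LMS marginal value at stage 1 is $\mathbb E[\operatorname{med}\{q_1,w_1,p_1\}\mid s_1]$, with $w_1=\mathbb E_1q_2^+$. At $s_1=1$ it has an upper bound that does not depend on $c^I$. As $s_1\downarrow0$, $w_1\to\infty$ in probability, so the marginal value tends to $c^I$. For large $c^I$ it is therefore not monotone in $s_1$. The exact model needs no condition on correlations.

## 4. Sampled ADP Model

This section defines the SADP policy and bounds its loss. Assumption 1 holds throughout, and the capacities are constant.

**Capped prices.** Fix $P>0$. Let $\hat p_i:=\min\{p_i,P\}$ and $\hat q_i:=\min\{q_i^+,P\}$, so that $0\le\hat q_i\le\hat p_i\le P$. Define
$$T(P):=C^W\sum_{i=0}^{N-1}\mathbb E(q_i-P)^+,$$
which is zero if selling prices never exceed $P$. Until the last step of the proof of Theorem 2, all rewards are computed at the capped prices.

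**Parameters.** Let $m\ge4$ be a power of 4, and let $\kappa$ be the largest power of 2 not exceeding $\min\{K,N\}$. Set
$$h:=\frac{\kappa C}{\sqrt m},\qquad X:=\bar x-h,\qquad n_0:=\max\Big\{1,\frac\kappa m\Big\},\qquad L:=\min\{\kappa\sqrt m,\ 2^{\lceil\log_2N\rceil}\}.$$
Then $n_0\le\kappa\le L$ and $\log_2(L/n_0)\le\frac32\log_2m$.

**Weighted models.** Given weights $\omega_j\ge0$, the *weighted model* is (1) on $[0,X]$ with capacities $\omega_jC^I$ and $\omega_jC^W$ at stage $j$. Theorem 1 applies to it. By Assumption 1 and backward induction, its continuation value $W_i$ depends only on the prices $F_{i,j}$ with $j>i$ and $\omega_j>0$.

**Sampling.** Cut the horizon into *windows* of $L$ stages. Complete the last window with dummy stages at which $\hat p_i=P$ and $\hat q_i=0$. The total length is then at most $2N$. Halve each window repeatedly until the blocks have length $n_0$, and call these last blocks *leaves*.

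Every block that is the right half of its parent receives its own weights. Suppose it has $n$ stages.

- If $n\le m$, each stage has weight 1.
- If $n>m$, split the block into $m$ consecutive strata of equal length. Draw one stage uniformly from each stratum and give it weight $n/m$. The other stages have weight 0.

All draws are independent of each other and of the prices.

**The policy.** The part of a window that follows the leaf of stage $i$ is a disjoint union of right halves, namely those whose left sibling contains $i$. At stage $i$, use the weighted model with the weights of these blocks and weight 0 elsewhere. If $w_i$ is its marginal continuation value, the SADP policy applies (2), with the true capacities and space, to the targets
$$\underline b_i=\operatorname{len}\{w_i>\hat p_i\}+h\Big(1-\frac{\hat p_i}P\Big),\qquad\overline b_i=\operatorname{len}\{w_i\ge\hat q_i\}+h\Big(1-\frac{\hat q_i}P\Big).\tag{4}$$
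These are the targets of the weighted model plus a small buffer that fills when gas is cheap. The policy never buys when $\hat p_i=P$ and never sells when $\hat q_i=0$.

The analysis rests on three propositions. We extend each marginal value function from $[0,X)$ to the real line by the value $P$ on $(-\infty,0)$ and the value $0$ on $[X,\infty)$. Two such functions $w$ and $\tilde w$ are *$d$-close* if $w(y+d)\le\tilde w(y)$ and $\tilde w(y+d)\le w(y)$ for all $y$. In that case the lengths of their level sets $\{\cdot>\theta\}$ in $[0,X)$ differ by at most $d$, and the same holds for $\{\cdot\ge\theta\}$.

**Proposition 1 (Changing the weights).** *For weights $\omega$ and $\tilde\omega$, the functions $v_i$ and $\tilde v_i$ are $d$-close with $d=C\sum_{j\ge i}|\omega_j-\tilde\omega_j|$. The same holds for $w_i$ and $\tilde w_i$ with the sum taken over $j>i$.*

**Proof.** With the above extension, (3) reads, for $x\in[0,X)$,
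$$v_i(x)=\operatorname{med}\{\hat q_i,w_i(x),\hat p_i\}+\big(w_i(x+\omega_iC^I)-\hat p_i\big)^+-\big(\hat q_i-w_i(x-\omega_iC^W)\big)^+.$$
This is nondecreasing in each of the three values of $w_i$. Suppose that $w_i$ and $\tilde w_i$ are $d$-close, and let $d'=d+C|\omega_i-\tilde\omega_i|$. Comparing these three values gives $v_i(x+d')\le\tilde v_i(x)$ when $x$ and $x+d'$ lie in $[0,X)$. Otherwise this inequality holds by the extension. The reverse inequality is symmetric. Expectation preserves closeness, so backward induction applies. $\square$

To analyze the buffer, let $Q(e):=P(e-e^2/(2h))$ for $e\in[0,h]$. For a concave function $\Psi$ on $[0,X]$ with right derivative $\psi\in[0,P]$, define
$$\Psi^h(x):=\max\{\Psi(z)+Q(x-z):z\in[0,X],\ x-z\in[0,h]\},\qquad x\in[0,\bar x].\tag{5}$$

**Proposition 2 (Buffer).** *(a) The function $\Psi^h$ is concave, and its derivative $\psi^h\in[0,P]$ is $(P/h)$-Lipschitz. The maximizer in (5) is $z(x)=x-h+(h/P)\psi^h(x)$.*

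*(b) If $\psi$ and $\tilde\psi$ are $d$-close, then $|\psi^h-\tilde\psi^h|\le Pd/h$ and $|z(x)-\tilde z(\tilde x)|\le|x-\tilde x|+d$.*

*(c) The SADP decision maximizes $r_i(x_i-y)+W_i^h(y)$ over $y\in[\ell(x_i),u(x_i)]$, where $W_i$ is the continuation value of the weighted model used at stage $i$.*

**Proof.** Concavity is immediate. For $\theta\in[0,P]$, maximizing $\Psi^h(x)-\theta x$ separates into maximizing $\Psi(z)-\theta z$ and $Q(e)-\theta e$. The second problem has the unique solution $e=h(1-\theta/P)$. So the maximizers $x$ form the interval
$$I(\theta)=\big[\operatorname{len}\{\psi>\theta\},\ \operatorname{len}\{\psi\ge\theta\}\big]+h(1-\theta/P).$$
These intervals cover $[0,\bar x]$, and $I(\theta)$ and $I(\theta')$ are at distance at least $h|\theta-\theta'|/P$. Thus $\psi^h=\theta$ on $I(\theta)$, which gives (a). The targets (4) are the left endpoint of $I(\hat p_i)$ and the right endpoint of $I(\hat q_i)$, which gives (c).

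Under $d$-closeness, each point of $I(\theta)$ is within $d$ of $\tilde I(\theta)$. The Lipschitz bound in (a) then gives the first claim of (b). The second claim follows because $z$ has slope in $[0,1]$. $\square$

The next proposition is the key step. Sampling a block can lower its value considerably, because the sampled model may run out of space or gas each time the facility is cycled. However, this bias is nearly the same at all inventory levels, however many cycles the block contains.

**Proposition 3 (Sampling a block).** *Let $J=\{t,\dots,t+n-1\}$, with $n>m$, have sampled weights $\omega$. Let $\Psi$ be a terminal value at stage $t+n$ that is concave with slopes in $[0,P]$. It may depend on the prices up to that stage but not on $\omega$. Let $\Phi^\omega$ and $\Phi^1$ be the optimal values at stage $t$ with weights $\omega$ and with unit weights, and set $\Delta^\omega:=\Phi^1-\Phi^\omega$. For every price history up to stage $t$ and all $x,x'\in[0,X]$,*
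$$\mathbb E_\omega[\Delta^\omega(x')-\Delta^\omega(x)]\le46\,PCn/\sqrt m,$$
*where $\mathbb E_\omega$ averages over $\omega$ only.*

**Proof.** Put $D:=Cn/m$ and $\Gamma:=3D\sqrt m$. For fixed numbers $|g_l|\le C$,
$$\mathbb E_\omega\max_j\Big|\sum_{t\le l<j}(\omega_l-1)g_l\Big|\le\Gamma.\tag{6}$$
Indeed, the sums over complete strata are independent and centered, with variance at most $D^2$. By Doob's $L^2$ inequality they contribute at most $2D\sqrt m$. An incomplete stratum contributes at most $2D\le D\sqrt m$.

Below we use only that the rewards and $\Psi$ are concave and $P$-Lipschitz, and that the rewards are positively homogeneous. These properties survive the reflection $y\mapsto X-y$, so we may assume $x'\le x$.

Write $R(\cdot)$ for the profit of an inventory path, including $\Psi$. Let $y$ be an optimal path from $x$ under the weights $\omega$. Let $z$ be an optimal path from $x'$ under unit weights, with sales $a_j=z_j-z_{j+1}$. The path $z$ does not depend on $\omega$. From $y$ and $z$ we build a policy for each model, with the starting points exchanged.

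*Tracking.* Define $\tilde z_t=x'$ and $\tilde z_{j+1}=(\tilde z_j-\omega_ja_j)^+$. Let $M$ and $M'$ be the maxima in (6) for $g_l=a_l$ and $g_l=r_l(a_l)/P$, respectively. Without the positive part, $\tilde z$ would stay within $M$ of $z\ge0$. Hence the total upward correction made by the positive part is at most $M$, and $|\tilde z_j-z_j|\le2M$.

*Exchange.* Let $\tau$ be the first $j\in J$ with $\tilde z_{j+1}>y_{j+1}$, or $t+n$ if there is none. For each $\omega$ this is a stopping time. Write $[\alpha|\beta]$ for the path equal to $\alpha$ at indices up to $\tau$ and to $\beta$ afterward. Set $A:=[\tilde z|y]$ and $B:=[y|z]$.

The path $A$ starts at $x'$ and is feasible under $\omega$. Up to $\tau$ we have $0\le\tilde z_j\le y_j\le X$, and the step $y_{\tau+1}-\tilde z_\tau$ lies between the feasible steps $y_{\tau+1}-y_\tau$ and $\tilde z_{\tau+1}-\tilde z_\tau$.

The steps of $y$ and $\tilde z$ have size at most $D$. So, if $\tau\in J$,
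$$|y_{\tau+1}-z_{\tau+1}|\le2D+2M.\tag{7}$$
The pair $([z|y],B)$ makes the same trades as the pair $(y,z)$ except at stage $\tau$. Therefore
$$R([z|y])+R(B)\ge R(y)+R(z)-2P(2D+2M).$$
Replacing $[z|y]$ by $A$ costs at most $PM'$ for the weights, $PM$ for the upward corrections, and $2PM$ at index $\tau$. By (6), for every price path,
$$\mathbb E_\omega[R(A)+R(B)]\ge\mathbb E_\omega R(y)+R(z)-P(4D+8\Gamma).\tag{8}$$

*Averaging.* The path $\bar B:=\mathbb E_\omega B$ is adapted to the prices, starts at $x$, and stays in $[0,X]$. By concavity, $R(\bar B)\ge\mathbb E_\omega R(B)$. Let $\nu_j$ be the distance of its $j$th step from $\mathcal C:=[-C^W,C^I]$.

By (7), the $j$th step of $B$ is within $(2D+2M)1\{\tau=j\}$ of the interval $\big(1+(\omega_j-1)1\{j\le\tau\}\big)\mathcal C$. With $\beta_j:=\mathbb E_\omega[(\omega_j-1)1\{j\le\tau\}]$, this gives
$$\nu_j\le C\beta_j^++\mathbb E_\omega[(2D+2M)1\{\tau=j\}].$$
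Applying (6) with $g_j=C1\{\beta_j>0\}$ shows that $\sum_jC\beta_j^+\le\Gamma$. Hence $\sum_j\nu_j\le3\Gamma+2D$.

*Repair.* Let $B'_t=x$, and let $B'_{j+1}$ be the point of $B'_j+\mathcal C$ nearest to $\bar B_{j+1}$. This path is adapted and feasible under unit weights. Put $e_j=\bar B_j-B'_j$. If the $j$th step of $\bar B$ were in $\mathcal C$, then $e_{j+1}$ would lie between $0$ and $e_j$. In general $e_{j+1}$ is within $\nu_j$ of such a point, so
$$|e_{j+1}-e_j|+|e_{j+1}|\le|e_j|+2\nu_j.$$
Summing over $j$ yields $R(B')\ge R(\bar B)-2P(3\Gamma+2D)$.

Combine this with (8) and take expectations over prices:
$$\mathbb E_\omega\Phi^\omega(x')+\Phi^1(x)\ge\mathbb E_\omega\Phi^\omega(x)+\Phi^1(x')-P(14\Gamma+8D).$$
Finally, $14\Gamma+8D\le46D\sqrt m$. $\square$

**Theorem 2 (SADP policy).** *Let Assumption 1 hold and let the capacities be constant. Let $P>0$, let $m\ge4$ be a power of 4, and put $k=\frac32m\log_2m$.*

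*(a) For every realization of the draws, the SADP policy is a $k$-price basestock policy, and each weighted model that it solves has at most $k$ trading stages. Its targets weakly decrease in the spot price and weakly increase in each futures price.*

*(b) Its loss in the exact model, averaged over the draws, is at most*
$$80\,NCP\,\frac{\log_2m}{\sqrt m}+T(P).\tag{9}$$
*In particular, some fixed realization of the draws satisfies this bound.*

**Proof.** (a) Any unexpired contract consulted up to stage $i$ has positive weight in a right half whose parent contains $i$. There are $\log_2(L/n_0)$ such halves, each with at most $m$ positive weights. Monotonicity follows from (4) and Theorem 1.

(b) Let $J$ be any block of the halving. Let $\Psi_J$ be the value, at the stage following $J$, of the weighted model on the right halves that cover the rest of the window. Let $\Phi_J$ be the value at the first stage of $J$ with unit weights on $J$ and terminal value $\Psi_J$. If the SADP policy enters $J$ with inventory $x_J$ and leaves it with $x_J'$, define
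$$\rho(J):=\mathbb E\Big[\Phi_J^h(x_J)-\sum_{i\in J}r_i(x_i-x_{i+1})-\Psi_J^h(x_J')\Big].$$
We bound $\rho$ for leaves, then for larger blocks, and then add up the windows.

*Leaves.* Let $V_i$ and $W_i$ belong to the model that defines $\Phi_J$. The policy uses the same model with zero weights on $J$. By Propositions 1 and 2(b), the derivatives of the two smoothed continuation values differ by at most $P(n_0-1)C/h\le P/\sqrt m$. The feasible interval has length at most $2C$. So, by Proposition 2(c), the policy maximizes $r_i(x_i-y)+W_i^h(y)$ up to an error of $2CP/\sqrt m$.

This maximum is at least $V_i^h(x_i)$, since one may split $x_i$ as in (5), leave the buffer unchanged, and trade optimally with the rest. Also $W_i^h\le\mathbb E_iV_{i+1}^h$, since a maximum of expectations is at most the expected maximum. Telescoping gives
$$\rho(J)\le2n_0CP/\sqrt m.\tag{10}$$

*Halves.* Let $J$ have left half $J_1$ and right half $J_2$, each of length $n$, and let $\omega$ be the weights of $J_2$. In the notation of Proposition 3, $\Psi_{J_1}=\Phi^\omega$ and $\Phi_{J_2}=\Phi^1$. Also $\Psi_{J_2}=\Psi_J$. Hence
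$$\rho(J)-\rho(J_1)-\rho(J_2)=\mathbb E\big[\Phi_J^h(x_J)-\Phi_{J_1}^h(x_J)\big]+\mathbb E\big[(\Phi^\omega)^h(x_{J_2})-(\Phi^1)^h(x_{J_2})\big].$$
The right side is zero if $n\le m$, so suppose that $n>m$.

Start from the maximizer in (5) for $\Phi_J^h(x_J)$, and follow an optimal policy for $\Phi_J$ through $J_1$. Call the resulting inventory $z^*$. It does not depend on $\omega$. The same split and trades are available for $\Phi^h_{J_1}(x_J)$, so the first term is at most $\mathbb E\Delta^\omega(z^*)$. Similarly, if $z^\omega$ is the maximizer in (5) for $(\Phi^\omega)^h(x_{J_2})$, the second term is at most $-\mathbb E\Delta^\omega(z^\omega)$.

The point $z^\omega$ depends on $\omega$, but only weakly. Fix the prices and the draws of all other blocks, and change one draw of $J_2$. With $D=Cn/m$, Proposition 1 shows that every target during $J_1$ moves by at most $2D$, while $x_J$ does not move. The map (2) is 1-Lipschitz in $(x_i,\underline b_i,\overline b_i)$ for the maximum norm, so $x_{J_2}$ moves by at most $2D$. By Propositions 1 and 2(b), $z^\omega$ moves by at most $4D$.

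A function of $m$ independent variables that changes by at most $c$ with each variable has variance at most $mc^2/4$ [5, Corollary 3.2]. Thus $z^\circ:=\mathbb E_\omega z^\omega$ satisfies $\mathbb E_\omega|z^\omega-z^\circ|\le2D\sqrt m$. The function $\Delta^\omega$ is $P$-Lipschitz, being the difference of two functions with slopes in $[0,P]$. So replacing $z^\omega$ by $z^\circ$ costs at most $2PD\sqrt m$.

Both $z^*$ and $z^\circ$ are determined by the other draws and the prices up to the first stage of $J_2$. Proposition 3 therefore applies conditionally and yields
$$\rho(J)\le\rho(J_1)+\rho(J_2)+48\,PCn/\sqrt m.\tag{11}$$

*Windows.* Put $E:=PCL/\sqrt m$. The right halves at each level of a window $J$ have total length $L/2$. By (10) and (11),
$$\rho(J)\le(2+36\log_2m)E.$$
Here $\Psi_J=0$, so $\Psi_J^h\le Ph/2\le E/2$.

Let $U_J(x)\le PCL$ be the optimal expected profit within $J$ with the full space $\bar x$ and no terminal value. Scale an optimal path by $X/\bar x$ and put the rest of $x$ in the buffer. This gives
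$$\Phi_J^h(x)\ge(1-h/\bar x)U_J(x)\ge U_J(x)-E.$$

An optimal policy for the whole horizon earns in $J$ at most the expectation of $U_J$ at its own entering inventory. In the first window that inventory equals $x_J$. In later windows the difference is worth at most $P\bar x$. If a later window exists, then $L=\kappa\sqrt m<N$. This forces $K<2\kappa$, and hence $P\bar x\le2E$.

The loss per window is therefore at most $(5.5+36\log_2m)E\le40E\log_2m$. There are at most $2N/L$ windows, which gives the first term of (9).

*Removing the cap.* Since $p_i\ge\hat p_i$ and $q_i\le\hat q_i+(q_i-P)^+$, the true optimal value exceeds the capped one by at most $T(P)$. The SADP policy buys only when $p_i=\hat p_i$ and sells only when $q_i\ge\hat q_i$. So its true profit is at least its capped profit. $\square$

**Remark 2 (Any number of prices).** Another policy cuts the horizon into windows of $k$ stages and solves each one exactly, at the capped prices and with no terminal value. It is a nearest-$k$ basestock policy. As in the step on windows above, it loses at most $P\bar xN/k+T(P)$. Never trading loses at most $NCP+T(P)$. Now take the largest $m$ allowed by $k$, if there is one, and use the best of the three policies. For every $k\ge2$ this gives a $k$-price basestock policy with loss
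$$O\big(NCP\min\{K/k,\ (\log k)^{3/2}/\sqrt k\}\big)+T(P),$$
where the constant is absolute.

**Remark 3 (Black model).** Suppose that each $s_i$ is lognormal with mean at most $\bar F$ and log-variance at most $\bar v$. Take $P=\bar F\exp(\bar v/2+\sqrt{\bar v\ln m})$. The Gaussian tail bound gives
$$\mathbb E(q_i-P)^+\le\mathbb E[s_i1\{s_i>P\}]\le\bar F/\sqrt m.$$
For fixed $\bar v$, (9) is then at most $NC\bar F\,k^{-1/2+o(1)}$, uniformly in $N$, $K$, and the correlation matrix.

## 5. Limits of Information Reduction

This section shows that the bounds of §4 are nearly the best possible under Assumption 1.

**Theorem 3 (Lower bounds).** *Let $K\ge32$ be even and let $k\ge1$. There are instances satisfying Assumption 1, with arbitrarily large $N$, $C^I=C^W=1$, $\bar x=K$, and $0\le q_i\le p_i\le7$, on which*

*(a) every $k$-price policy loses at least $10^{-6}N\min\{K/k,1/\sqrt k\}$.*

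*There are also such instances on which*

*(b) every nearest-$k$ policy loses at least $NK/(8K+2k)$, and at least one sixth of the value of storage.*

**Proof.** Take $x_0=0$, $\delta=1$, $p_i=s_i+1$, and $q_i=s_i-1$. The horizon consists of independent copies of the following cycle. The numbers $\theta$ are accounting prices used only in the proof.

| Phase | Length | Spot price | $\theta$ |
|---|---|---|---|
| 1 | $K$ | 2 | 3 |
| 2 | $K$ | 6 | 5 |
| 3 | $K$ | 3 | 4 |
| 4 | specified below | $4+2\zeta_j$ | 4 |
| 5 | $K/2$ | 6 | 4 |

The variables $\zeta_j\in\{-1,0,1\}$ of phase 4 have mean zero. Their sum over any final segment of this phase will lie in $[-K/2,K/2]$. All of them are revealed in the forward curve at stage 1, after which the curve does not move. So Assumption 1 holds. Set $\zeta_j=1$ in phase 5, and let $Z$ be the sum of $\zeta_j$ over phases 4 and 5.

A fully informed merchant can fill the facility in phase 1, empty it in phase 2, buy $Z$ units in phase 3, and then make the net sales $\zeta_j$. This is feasible and earns $2K+\sum_j|\zeta_j|$ per cycle.

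Now consider any policy, with net sales $a_j\in[-1,1]$. In phases 1–3, $r_j(a_j)-\theta a_j\le0$. In phases 4 and 5, checking the three values of $\zeta_j$ gives
$$r_j(a_j)-\theta a_j\le|\zeta_j|-|a_j-\zeta_j|.$$
Let $x^0$ be the inventory at the start of a cycle and $x^l$ the inventory after phase $l$. Then
$$\sum_j\theta a_j=3x^0+2x^1-x^2-4x^5\le2K-x^5+3(x^0-x^5).$$
The last term has a nonpositive sum over the cycles. Moreover, $x^5+\sum_j|a_j-\zeta_j|\ge|x^3-Z|$, with the sum over phases 4 and 5. So the loss is at least the sum over cycles of $\mathbb E|x^3-Z|$.

(b) Let phase 4 consist of $k$ stages with $\zeta_j=0$, followed by $K/2$ stages that share one fair random sign. For a nearest-$k$ policy, $x^3$ is independent of this sign, so $\mathbb E|x^3-Z|\ge K/2$. A cycle has $4K+k$ stages. The accounting above shows that its optimal value is $3K$. Both claims follow.

(a) Let phase 4 consist of $2k$ groups of $g$ consecutive stages. The groups independently receive the value $1$ or $-1$ with probability $\pi/2$ each, and $0$ otherwise. With $\lambda=K/32$, choose
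$$(g,\pi)=\begin{cases}(\lfloor\lambda/(2k)\rfloor,\ 1)&\text{if }\lambda\ge2k,\\(1,\ \min\{1,\lambda^2/(2k)\})&\text{otherwise.}\end{cases}$$
Then $k\pi\ge1/2$ and $\sigma:=g\sqrt{2k\pi}\le\lambda$. Each $\zeta_j$ equals the value of its group, with one exception: if some final segment would have a sum outside $[-K/2,K/2]$, all $\zeta_j$ of this phase are reset to zero. By symmetry the means remain zero. By Kolmogorov's inequality a reset has probability at most $\sigma^2/(K/2)^2\le1/256$.

Fix a cycle, the other cycles, and the randomization of the policy. Run the policy on the values before any reset, extending it arbitrarily, within its limit of $k$ contracts, to histories that it could not otherwise meet. At the end of phase 3, some number $k'\ge k$ of groups have never been observed. Given the observations, their values remain independent with their original law.

The sum $Y$ of these values is symmetric, with $\mathbb EY^2=k'\pi\ge1/2$ and
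$$\mathbb EY^4\le k'\pi+3(k'\pi)^2\le5(k'\pi)^2.$$
The Paley–Zygmund inequality gives $\Pr(Y^2\ge k'\pi/2)\ge1/20$. By symmetry, $|x^3-Z|\ge\sigma/2$ with probability at least $1/40$. Discarding the reset event,
$$\mathbb E|x^3-Z|\ge\frac\sigma2\Big(\frac1{40}-\frac1{256}\Big)\ge\frac\sigma{100}.$$
If $\lambda\ge2k$, then $\sigma\ge K/(64\sqrt{2k})$ and a cycle has at most $4K$ stages. Otherwise $\sigma=\min\{\sqrt{2k},K/32\}$ and a cycle has at most $226k$ stages. Dividing by the cycle length proves (a) in both cases. $\square$

**Remark 4 (Scope).** The shocks in Theorem 3 are discrete, and we do not claim these lower bounds for lognormal prices. Part (a) uses the convention that a contract counts against $k$ until it expires. It does not cover a policy that scans different contracts at each stage and remembers them all.

## 6. Conclusions

The monotone basestock structure that LMS found in a two-price model also holds in the exact model, and it can be kept in a reduced model whose policy is provably near optimal. With constant capacities, bounded prices, and multiplicative shocks that are independent over time, the number of futures prices required depends only on the desired loss per unit of flow capacity and price. Achieving this requires looking beyond the nearest maturities, and random sampling selects the contracts at a nearly optimal rate.

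Our guarantee concerns long horizons with many decisions. Its constant makes it uninformative for the 12- and 24-stage instances of LMS, and we have not tested the policy numerically. Each weighted model is still a dynamic program in up to $k$ prices, which we assume is solved exactly. It remains open whether the logarithmic gap between Theorems 2 and 3 can be closed, and whether Theorem 2 extends to ratchets.
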